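# Fair and Accurate Reviewer Assignment with $d$ Extra Reviews: The Optimal Ratio Is $1-\Theta(1/d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study max-min fair assignment of reviewers to papers when each reviewer may take $d$ papers beyond the nominal load. With rigid loads and $\lambda$ reviewers per paper, the PeerReview4All algorithm guarantees a fraction $1/\lambda$ of the optimal fairness, and a constant fraction is ruled out under a complexity assumption. We give a deterministic polynomial-time algorithm that attains a universal constant fraction with one extra paper per reviewer, and a fraction $1-O(1/d)$ with $d$ extra papers. The constants do not depend on the similarities, the loads, $\lambda$, or the size of the conference. We prove that the rate $1/d$ is optimal unless P = NP. We also show that one extra paper per reviewer suffices to recover the top papers, on every similarity matrix, at a separation within a constant factor of the best possible for that matrix.

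## 1 Introduction

A conference can judge a paper only as well as its reviewers can. Stelmakh, Shah and Singh (2018) therefore proposed to maximize the expertise available to the worst-served paper, and connected this objective to the accuracy of acceptance decisions. Their algorithm, PeerReview4All, attains a fraction $1/\lambda$ of the optimal fairness, where $\lambda$ is the number of reviewers per paper. They asked whether polynomial time allows more. Their statistical guarantees are minimax over classes of similarity matrices, and do not compare with the best assignment for the matrix at hand.

With rigid reviewer loads, the problem contains the Santa Claus problem. That problem has no polynomial-time constant-factor approximation under the Almost-Exponential Time Hypothesis (Azar, Panigrahi and Vardi, 2026). A reviewer's load, however, is a number chosen by the program chairs, and it can be exceeded a little. We ask how much fairness can be guaranteed if each reviewer accepts $d$ additional papers. The benchmark remains the best assignment under the nominal load $\mu$. The allowance is additive, so it may be an arbitrarily small fraction of $\mu$.

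Our first contribution is a deterministic polynomial-time algorithm with ratio
$$\max\{1-C/d,\ 1/C\}\qquad\text{for every } d\ge1,$$
where $C$ is a universal constant. One extra paper thus removes the dependence on $\lambda$, and $O(1/\varepsilon)$ extra papers give a $(1-\varepsilon)$-approximation.

Our second contribution is a matching lower bound. For a universal $c>0$ and every $d\ge1$, the ratio $1-c/d$ is NP-hard to achieve.

Third, we extend the guarantee beyond the worst-off paper. The algorithm approximates any attainable list of individual targets, and it approximates fairness and total similarity at the same time.

Fourth, we prove that one extra paper per reviewer gives instance-optimal recovery of the top $k$ papers, up to a constant factor in the required separation.

These results determine rates. Our proof gives $C=2\cdot10^{10}$, so they do not improve the numerical guarantee at the values of $\lambda$ that conferences use today.

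Section 2 reviews earlier work and Section 3 defines the problem. Section 4 outlines the algorithm. Sections 5 and 6 state the guarantees on fairness and accuracy. Section 7 contains the proofs, and Section 8 lists open questions.

## 2 Related literature

**Fairness.** The algorithms of Garg et al. (2010) and of Kobren, Saha and McCallum (2019) lose an additive term as large as the highest similarity, which can exceed the optimum. The $1/\lambda$ guarantee of Stelmakh et al. (2018) is multiplicative.

**Fair division.** Bansal and Sviridenko (2006) introduced the configuration linear program for Santa Claus, together with a clustering argument that we adapt for $d=1$. Chakrabarty, Chuzhoy and Khanna (2009) gave an $n^\varepsilon$-approximation in polynomial time. The closest rounding theorem to ours is due to Li (2026). Given a fractional packing of weighted bundles, it selects one bundle per group and retains $1/32$ of the target weight, up to one item.

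**Extra supply.** Small violations of capacities are an established device in market design (Budish, 2011; Nguyen, Peivandi and Vohra, 2016). Akrami et al. (2026) study extra copies of goods for maximin shares. Section 5.3 compares our bound with the standard ways of rounding at the expense of capacities.

**Discrepancy.** Our main subroutine walks in a cube while controlling the top eigenvalue of a nonnegative matrix. The idea of such a spectral potential comes from the algorithm of Guo, Fang and Lu (2026) for the Komlós problem; see also Bansal (2026). Akbas and Sra (2026) normalize the matrix and cancel its most sensitive spectral components, as we do. The new ingredient here is a second kind of move, in which a paper gives up part of a reviewer. Our potential prices these losses, and we show that it has negative curvature whenever no such move is profitable.

We also use the counting argument of Beck and Fiala (1981), the binary rounding of Lovász, Spencer and Vesztergombi (1986), and the flow rounding of Shmoys and Tardos (1993). Our hardness proof combines copies of a gap instance in the manner of Charikar, Newman and Nikolov (2011).

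## 3 Problem setting

### 3.1 Preliminaries and notation

There are $m$ papers and $n$ reviewers. Reviewer $i$ has similarity $s_{ij}$ with paper $j$ and *value* $v_{ij}=f(s_{ij})$, where $f$ is an increasing function chosen by the chairs. The values are arbitrary nonnegative rationals.

A *panel* is a set of at most $\lambda$ reviewers, and a *partial assignment* gives a panel to every paper. An *assignment* $A$ gives every paper $j$ a panel $\mathcal R_A(j)$ of exactly $\lambda$ reviewers. Let $\mathcal A_\mu$ be the set of assignments in which no reviewer has more than $\mu$ papers.

As usual, we assume $\lambda\le n$ and $n\mu\ge m\lambda$. Throughout, we also assume
$$(n-\lambda+1)(\mu+d)\ge m\lambda. \tag{1}$$
This is automatic when $n\ge(\lambda-1)(\mu+1)$. Its only use is to complete a partial assignment with loads at most $\mu+d$. If a paper has fewer than $\lambda$ reviewers, the total load is below $m\lambda$, so by (1) some reviewer outside its panel has room.

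### 3.2 Fairness objective

The value received by paper $j$, the fairness of $A$, and the benchmark are
$$v_j(A)=\sum_{i\in\mathcal R_A(j)}v_{ij},\qquad \Gamma(A)=\min_j v_j(A),\qquad \mathrm{OPT}_\mu=\max_{A\in\mathcal A_\mu}\Gamma(A).$$
We seek $A\in\mathcal A_{\mu+d}$ with $\Gamma(A)$ close to $\mathrm{OPT}_\mu$. The parameters $\lambda,\mu,d$ are part of the input.

## 4 Reviewer assignment algorithm

### 4.1 Algorithm

We outline the algorithm for large $d$. Section 7.3 specifies it fully and gives the variant for small $d$.

1. **Find lotteries.** Solve a linear program that gives each paper a probability distribution over panels that nearly meet its target, with expected loads at most $\mu$.
2. **Select and trim.** Merge the panels of each lottery in pairs, using the subroutine below, until one panel remains per paper. Some of its reviewers are then held only fractionally.
3. **Round.** Make these shares integral by a flow computation.
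4. **Complete.** Add reviewers until every paper has $\lambda$.

**Subroutine.** The input is a list of pairs of panels. In each panel, a reviewer who carries more than about $1/d$ of the value is *protected* and is never trimmed. The subroutine starts from an even mixture of each pair. It then either trims an unprotected share or moves the mixtures. Linear equations control the loads from protected shares. A spectral potential controls the remaining loads and the value lost by each panel.

### 4.2 Example

The following example gives intuition for the rate. Divide the papers into groups of $2\mu$, each with one expert of value 1. A paper that misses its expert needs $\lambda$ particular ordinary reviewers, each of value $1/\lambda$. Every ordinary reviewer suits $2\mu$ papers from different groups.

When $d\ll\mu$, about half of each group must use ordinary reviewers. If these halves are chosen at random, the demand for an ordinary reviewer fluctuates by about $\sqrt\mu$. When $\mu$ is a large multiple of $d^2$, an average paper must therefore give up about $1/d$ of its value. The algorithm has to match this average for *every* paper, with arbitrary values and without a logarithmic loss.

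## 5 Approximation guarantees

Throughout, $C=2\cdot10^{10}$.

### 5.1 Max-min fairness

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, for every instance and every integer $d\ge1$, returns $A\in\mathcal A_{\mu+d}$ with*
$$\Gamma(A)\ \ge\ \max\{1-C/d,\ 1/C\}\cdot\mathrm{OPT}_\mu .$$

**Theorem 2.** *There is a universal $c>0$ with the following property. For every $d\ge1$ there are $\lambda$ and $\mu=O(d^2)$, depending only on $d$, for which it is NP-hard to distinguish $\mathrm{OPT}_\mu\ge1$ from $\mathrm{OPT}_{\mu+d}<1-c/d$. This holds with values in $\{0,1/\lambda,1\}$.*

**Remarks.** 1. Unless P = NP, the best ratio achievable in polynomial time is $1-\Theta(1/d)$.

2. Apart from the completion step, the proof of Theorem 1 applies unchanged to loads $\mu_i$ that vary with the reviewer. Taking $\lambda=n$ and omitting that step gives the same guarantee for Santa Claus with multi-unit goods, where an agent takes at most one unit of each good and each supply is increased by $d$.

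### 5.2 Beyond worst case

A *menu* for a paper is a finite nonempty list of pairs $(T,c)$ of nonnegative rationals, a target and its cost. A *selection* picks one pair $(T_j,c_j)$ for every paper. It is *attainable* if some $A\in\mathcal A_\mu$ has $v_j(A)\ge T_j$ for all $j$. Let $c^*$ be the least total cost of an attainable selection, with $c^*=\infty$ if there is none.

**Theorem 3.** *For each of (a) and (b) below, there is a deterministic polynomial-time algorithm that, given $d\ge1$ and menus, either correctly reports $c^*=\infty$, or returns $A\in\mathcal A_{\mu+d}$ and a selection such that:*

*(a) $v_j(A)\ge(1-C/d)\,T_j$ for all $j$, and $\sum_jc_j\le c^*$;*

*(b) $v_j(A)\ge T_j/C$ for all $j$, and $\sum_jc_j\le4c^*$.*

Menus with a single entry give a guarantee for any attainable list of targets. Longer menus handle the problem of Kobren et al. (2019), which maximizes total similarity subject to a fairness threshold.

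**Corollary 1.** *Given $0\le T\le\mathrm{OPT}_\mu$, one can find in polynomial time $A\in\mathcal A_{\mu+d}$ such that, with $\rho=1-(C+1)/d$,*
$$\Gamma(A)\ge\rho T\qquad\text{and}\qquad\sum_jv_j(A)\ge\rho\sum_jv_j(A^*)$$
*for every $A^*\in\mathcal A_\mu$ with $\Gamma(A^*)\ge T$.*

### 5.3 Comparison to past literature

The middle three rows of the table apply standard rounding methods to the lotteries of Step 1. They lose no value beyond the arbitrarily small error in solving the linear program.

| Method | Extra load | Fraction of optimal fairness |
|---|---|---|
| PeerReview4All | $0$ | $1/\lambda$ |
| Independent rounding | $O(\sqrt{\mu\log n}+\log n)$ | arbitrarily close to 1 |
| Iterated rounding (Beck and Fiala; Nguyen et al.) | $O(\lambda)$ | arbitrarily close to 1 |
| Binary rounding using Guo et al. | $O(\sqrt\lambda)$ | arbitrarily close to 1 |
| Theorem 1 | $1$ | a constant |
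| Theorem 1 | $O(1/\varepsilon)$ | $1-\varepsilon$ |

The extra load of the three standard methods grows with the instance. By Theorem 2, this is unavoidable for any polynomial-time method whose ratio is arbitrarily close to 1, unless P = NP.

## 6 Objective-score model

### 6.1 Model setup

We use the model of Stelmakh et al. (2018). Paper $j$ has an unknown quality $\theta_j$. If reviewer $i$ is assigned to it, she reports an independent score with law $\mathcal N(\theta_j,h(s_{ij}))$, where $h$ is known, positive and decreasing.

Put $v_{ij}=1/h(s_{ij})$. The maximum likelihood estimate (MLE) of $\theta_j$ then has law $\mathcal N(\theta_j,1/v_j(A))$. The *MLE rule* accepts the $k$ papers with the largest estimates.

Let $\mathcal F_k(\delta)$ be the set of quality vectors whose $k$th and $(k+1)$st largest entries differ by at least $\delta$. Fix $\epsilon\in(0,1/4]$. For a similarity matrix $S$, let $\delta_k^*(S)$ be the infimum of those $\delta>0$ for which *some* $A\in\mathcal A_\mu$ and *some* estimator recover the top $k$ papers with probability at least $1-\epsilon$ on all of $\mathcal F_k(\delta)$. This benchmark places no limit on computation.

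### 6.2 Analysis

**Theorem 4.** *Let $d=1$. Given the values $1/h(s_{ij})$ and $\epsilon$, one can compute in polynomial time $A\in\mathcal A_{\mu+1}$ with the following property. For every $1\le k<m$, the MLE rule under $A$ recovers the top $k$ papers with probability at least $1-\epsilon$ on all of $\mathcal F_k\big(62\sqrt C\,\delta_k^*(S)\big)$.*

**Remark.** The comparison holds separately for each $S$. It involves no factor depending on $\lambda$, on $m$, or on the range of $h$.

## 7 Proofs

### 7.1 Proof of Theorem 1

We use Theorem 3, which is proved in Section 7.3. Scale the values to integers and give every paper the menu $\{(T,0)\}$. Use whichever part of Theorem 3 has the better ratio. It returns an assignment for every $T\le\mathrm{OPT}_\mu$.

Binary search over the integers in $[0,\lambda\max v_{ij}]$ finds a $T$ at which the algorithm succeeds, such that either $T$ is the top of the range or the algorithm fails at $T+1$. In both cases $T\ge\mathrm{OPT}_\mu$. ∎

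### 7.2 Proof of Theorem 2

We reduce from bounded three-dimensional matching. The input is a set of triples in $X\times Y\times Z$, where the three sets are disjoint and have size $q$, and every element lies in one, two or three triples. Petrank (1994) proved that, for some constant $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma)q$ triples.

**Construction.** Put $t=\lceil135/\gamma\rceil^2d^2$, $\lambda=3\cdot2^{t-1}$ and $\mu=2t$. Create a paper $(\tau,r)$ for every triple $\tau$ and every $r\in[t]$. Create two kinds of reviewers, each with a *quota*.

- For each $x\in X$ there is an *expert*. She has value 1 for the papers $(\tau,r)$ with $x\in\tau$. Her quota is $t(\deg x-1)$.
- For each element $e$ and each $I\subseteq[t]$ there is an *ordinary* reviewer $(e,I)$. She has value $1/\lambda$ for the papers $(\tau,r)$ with $e\in\tau$ and $r\in I$. Her quota is $|I|$.

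For a reviewer with quota $a$, add $\mu-a$ dummy papers for which she has value 1. All other values are zero. Finally, add $\lambda$ reviewers of value zero per paper, so that (1) holds.

Each paper $(\tau,r)$ values one expert and exactly $\lambda$ ordinary reviewers. For fixed $d$ the construction has polynomial size.

**Completeness.** Given a perfect matching, let $(\tau,r)$ take its ordinary reviewers if $\tau$ is in the matching, and its expert otherwise. Every quota is met exactly, so the dummy papers can take their reviewers. Hence $\mathrm{OPT}_\mu\ge1$.

**Soundness.** Suppose that all matchings have at most $(1-\gamma)q$ triples, and that $A\in\mathcal A_{\mu+d}$ has fairness at least $1-\varepsilon>0$. Every dummy paper has its reviewer, so each quota is exceeded by at most $d$.

For each $x\in X$, at least $t-d$ papers $(\tau,r)$ with $x\in\tau$ therefore miss their expert. Mark exactly $t-d$ of them. A marked paper misses at most $\varepsilon\lambda$ of its ordinary reviewers.

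Let $k_{er}$ be the number of marked papers $(\tau,r)$ with $e\in\tau$. Choose $e$ and $I$ uniformly at random, and put
$$W=\sum_{r\in I}(k_{er}-1).$$
Since $\sum_{e,r}k_{er}=3q(t-d)$, we have $\mathbb EW=-d/2$.

Reviewer $(e,I)$ is valued by $|I|+W$ marked papers, so at least $(W-d)_+$ of them miss her. Counting all misses gives
$$3q\,2^t\,\mathbb E(W-d)_+\le qt\cdot\varepsilon\lambda .$$
Thus $\mathbb EW_+\le d+\varepsilon t/2$, and
$$\mathbb E|W|=2\,\mathbb EW_+-\mathbb EW\le\tfrac52d+\varepsilon t. \tag{2}$$

Call $(e,r)$ *bad* if $k_{er}\ne1$. For fixed $r$, the marked triples with no bad element form a matching. If there are $\beta$ bad elements, this matching has at least $q-3\beta$ triples. So each $r$ has at least $\gamma q/3$ bad elements. If $\beta_e$ counts the $r$ for which $(e,r)$ is bad, then $\mathbb E\beta_e\ge\gamma t/9$.

Given $e$, the variable $W$ is a constant plus $\frac12\sum_r\pm(k_{er}-1)$, with independent uniform signs. Adding a constant cannot decrease the mean absolute value of a symmetric variable. Khintchine's inequality therefore gives
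$$\mathbb E\big[\,|W|\ \big|\ e\,\big]\ge\frac{\sqrt{\beta_e}}{2\sqrt2}\ge\frac{\beta_e}{3\sqrt t}.$$
Hence $\mathbb E|W|\ge\gamma\sqrt t/27\ge5d$. By (2), $\varepsilon\ge5d/(2t)$. The theorem follows with $c=2/\lceil135/\gamma\rceil^2$. ∎

### 7.3 Proof of Theorem 3

We first state two rounding lemmas, which are proved in Sections 7.3.3 to 7.3.5. Put $C_1=3\cdot10^7$.

**Lemma 1.** *Let $D\ge2$ be an integer. Suppose that each of several agents has an explicitly listed lottery over options. An option $o$ has a probability $p_o$, a cost $c_o$, a set $P_o\subseteq[n]$, a protected subset $B_o\subseteq P_o$ with $|B_o|\le D$, and weights $w_{io}\ge0$ with $\sum_iw_{io}\le1$. Let $L_i=\sum_{o:\,i\in P_o}p_o$.*

*In time polynomial in $D$ and the input size, one can choose for each agent $j$ one of its options $o(j)$ and a vector $y_j\in[0,1]^n$. This vector is supported on $P_{o(j)}$ and equals 1 on $B_{o(j)}$. Moreover, for all $j$ and all $i$,*
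$$\sum_{i\in P_{o(j)}}w_{i,o(j)}(1-y_{ij})\le\frac{20}D,\qquad\sum_jy_{ij}\le L_i+C_1D,\qquad\sum_jc_{o(j)}\le\sum_op_oc_o .$$

**Lemma 2.** *Let $y\in[0,1]^{n\times m}$ have all reviewer loads at most an integer $\mu'$, and fix a linear cost function. In polynomial time one can round every entry of $y$ up or down so that:*

- *the loads stay at most $\mu'$ and the cost does not increase;*
- *the total $\sum_iy_{ij}$ of each paper is rounded up or down;*
- *the value of paper $j$ falls by at most the largest $v_{ij}$ with $0<y_{ij}<1$.*

#### 7.3.1 Proof of part (a)

If $d\le C$, take any assignment and the cheapest selection. If $d\ge m$, loads impose no constraint. Give each paper its best $\lambda$ reviewers and the cheapest target they meet, and report $c^*=\infty$ if some paper meets none. Otherwise put $D=\lfloor d/C_1\rfloor$.

**The linear program.** Call a panel $P$ *adequate* for paper $j$ and target $T>0$ if
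$$\sum_{i\in P}\lceil\lambda Dv_{ij}/T\rceil\ge\lambda D.$$
For $T=0$, every panel is adequate. A panel of value at least $T$ is adequate, and an adequate panel has value at least $(1-1/D)T$.

An option of paper $j$ is a menu entry together with an adequate panel. We minimize the expected total cost over lotteries whose expected loads are at most $\mu$.

The adequate panels for one entry are the source-to-sink paths of an acyclic graph of size $O(n\lambda^2D)$. A vertex records the number of reviewers scanned, the number chosen, and the rounded value so far, capped at $\lambda D$. The problem is therefore a linear program of polynomial size in flow variables. Path decomposition gives lotteries of polynomial support.

Every attainable selection gives a feasible solution. So if the program is infeasible we report $c^*=\infty$, and otherwise its optimum is at most $c^*$.

**Rounding.** Let $w_{io}$ be the fraction of the value of panel $P_o$ that comes from reviewer $i$. If that value is zero, put $w_{io}=0$. Protect the reviewers with $w_{io}>1/D$.

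Apply Lemma 1, then Lemma 2 with $\mu'=\mu+d$, and then complete the assignment. Protected entries are integral, so Lemma 2 costs at most a fraction $1/D$ of the panel's value. Hence
$$v_j(A)\ge(1-21/D)(1-1/D)\,T_j\ge(1-44C_1/d)\,T_j\ge(1-C/d)\,T_j .$$
The cost is at most $c^*$ by Lemma 1. ∎

#### 7.3.2 Proof of part (b)

Solve the same program with $D=2$, so that every panel has at least half its target value. Put $E=40C_1$.

Call an option *concentrated* if some reviewer has $w_{io}\ge1/(8E)$, and replace its panel by one such reviewer. She alone has value at least $1/(16E)$ times the target. Call the other options *diffuse*.

Let $p_j$ be the probability that paper $j$ draws a diffuse option. Let $x_{ij}$ be the probability that it draws a concentrated option with reviewer $i$. We may assume that all of $x_{ij}$ lies on the cheapest such option.

Shift mass around cycles in the support of $x$, without increasing the cost or changing any row or column sum, until the support is a forest. Root each nontrivial tree at a reviewer. The papers fall into three classes.

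1. If $p_j\ge1/4$, the paper forms a *group* by itself.
2. If $p_j<1/4$ and $j$ has mass at least $1/4$ on its children, distribute an additional mass $p_j$ proportionally over those children. This at most doubles each entry.
3. Every other paper has $p_j<1/4$ and mass more than $1/2$ on its parent. For each reviewer, divide her children of this class into *groups* with $\sum p_j\in[1/4,1/2)$ and a remainder with $\sum p_j<1/4$.

Treat each group as one agent. Its lottery consists of the diffuse options of its members, with probabilities scaled up by a factor at most 4. Apply Lemma 1 with $D=40$ and no protected reviewers.

Call the owner of the chosen option the *representative* of its group. It gives up its entries of $x$ and receives the vector from Lemma 1 divided by $2E$. Every other paper of class 3 adds $p_j$ to its parent entry, which at most doubles that entry. Every paper that is not a representative now has total mass 1.

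Consider a reviewer $i$. She has at most one parent, so class 2 adds less than $1/4$ to her load. In each group of her children, the representative frees more than $1/2$ and the other members add less than $1/2$. The remainder adds less than $1/4$.

If her expected load from diffuse options was $L_i'$, the representatives' new vectors contribute at most
$$\frac{4L_i'+E}{2E}\le L_i'+\frac12 .$$
Her total load is thus at most $\mu+1$. Costs are nonnegative, and those of concentrated and diffuse options have grown by factors at most 2 and 4. So the total cost is at most $4c^*$.

Apply Lemma 2, with the costs of the concentrated options as the linear cost. A paper that is not a representative receives one reviewer and takes the corresponding menu entry. A representative keeps a fraction at least $\frac1{4E}-\frac1{8E}=\frac1{8E}$ of its panel's value. Every paper therefore has value at least $T_j/(16E)\ge T_j/C$. Completing the assignment finishes the proof. ∎

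#### 7.3.3 Proof of Lemma 2

For each paper, sort the reviewers by decreasing value. Require every entry, and every prefix sum in this order, to lie between the floor and the ceiling of its value under $y$. Require every load to be at most $\mu'$.

These constraints are indexed by two laminar families, so the system is totally unimodular. It is satisfied by $y$, and we take an integral vertex of minimum cost.

For each paper, every prefix sum falls by less than 1. Prefix sums that end before the first fractional entry do not change. Summation by parts bounds the loss by the value of that entry. ∎

#### 7.3.4 Proof of Lemma 1

We reduce to the case of two equally likely options. This is the subroutine of Section 4.

**Lemma 3.** *Let $D\ge2$ be an integer. For each $j\in[N]$, suppose we are given:*

- *vectors $y_j^+,y_j^-\in[0,1]^n$;*
- *weights $w_{ij}\ge0$ with $\sum_iw_{ij}\le1$;*
- *a vector $b_j\in[-1,1]^n$ with at most $2D$ nonzero entries;*
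- *a number $c_j$.*

*In time polynomial in $D$ and the input size, one can find $\xi\in\{-1,+1\}^N$ and $z\in[0,1]^{n\times N}$ such that:*

*(i) $\sum_iw_{ij}(1-z_{ij})\le6/D$ for every $j$;*

*(ii) $\sum_jz_{ij}y_{ij}^{\xi_j}\le\frac12\sum_j(y^+_{ij}+y^-_{ij})+10^6D+25$ for every $i$;*

*(iii) $\big|\sum_j\xi_jb_{ij}\big|\le48D$ for every $i$;*

*(iv) $\sum_j\xi_jc_j\le0$.*

*Each entry of $z$ has $O(\log(nND))$ bits.*

Let $r_0$ be the least integer such that $2^{r_0}$ is at least the total number of options. Round all probabilities down to multiples of $2^{-r_0}$, and give each agent's leftover probability to its cheapest option. Each load rises by at most 1, and the cost does not rise.

Write each probability in binary. For each nonzero digit of value $2^{-r}$, create a *token* of that mass. The token holds its option $o$ and a vector $y$, initially $\mathbf 1_{P_o\setminus B_o}$. It contributes its mass times $y+\mathbf 1_{B_o}$ to the loads, and its mass times $c_o$ to the cost.

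Proceed for $r=r_0,\dots,1$. Each agent has an even number of tokens of mass $2^{-r}$, because its total mass is 1 and it has no lighter tokens. Pair them. For a pair with options $o^\pm$ and vectors $y^\pm$, put
$$w=\tfrac12(w_{o^+}+w_{o^-}),\qquad b=\mathbf 1_{B_{o^+}}-\mathbf 1_{B_{o^-}},\qquad c=c_{o^+}-c_{o^-}.$$
Apply Lemma 3 to all pairs of all agents at once, with $Dr^2$ in place of $D$. Replace each pair by one token of mass $2^{1-r}$, with option $o^\xi$ and vector $(z_iy_i^\xi)_i$.

By (iv), the cost does not rise. By (ii) and (iii), each load rises by at most $2^{1-r}\cdot2\cdot10^6Dr^2$. By (i), the surviving token loses weight at most $12/(Dr^2)$, measured with the weights of its own option.

At the end, each agent has one token of mass 1, and we output $y+\mathbf 1_{B_o}$. The claimed bounds follow from $\sum_rr^22^{1-r}=12$ and $12\sum_rr^{-2}<20$. ∎

#### 7.3.5 Proof of Lemma 3

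**Preprocessing.** Replace $w_{ij}$ by $\frac12(w_{ij}+1/n)$. It now suffices to prove (i) with $3/D$.

Put $a_{ij}=\frac12(y^+_{ij}+y^-_{ij})$. Wherever $a_{ij}<1/N$, set $y_{ij}^\pm$ and $a_{ij}$ to zero. This costs at most 2 in (ii). Fix
$$K=10^{12},\qquad\vartheta=1-\frac1{4N},\qquad\eta=\frac1{2ND}.$$

**The state.** We maintain $x\in[-1,1]^N$ and $z\in[0,1]^{n\times N}$, starting from $x=0$ and $z_{ij}=1-1/D$. Let $V=\{j:|x_j|<1\}$. Only variables with $j\in V$ ever change, and $z$ only decreases. Define
$$\ell_{ij}=a_{ij}+\tfrac12\vartheta x_j(y_{ij}^+-y_{ij}^-),\qquad\sigma_i=\sum_ja_{ij}+10^6D-\sum_jz_{ij}\ell_{ij}.$$
Thus $\sigma_i$ is the unused capacity of reviewer $i$. Call $i$ *busy* if $\sum_{j\in V}z_{ij}a_{ij}\ge2$. A reviewer who stops being busy never becomes busy again.

Put
$$q_j=1-\vartheta^2x_j^2,\qquad g_j=\sqrt{q_j},\qquad\kappa_j=\vartheta^2q_j^{-3/2}.$$
With primes denoting derivatives in $x_j$, direct calculation gives
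$$g_j''=-\kappa_j,\qquad(g_j')^2\le\kappa_j,\qquad\kappa_j\ge\tfrac12q_j^{-1/2}\ge\tfrac12,\qquad\ell_{ij}\ge\tfrac12q_ja_{ij},\qquad|\ell_{ij}'|\le a_{ij}. \tag{3}$$

**The potential.** Let $e_j=\exp(g_j/40)$, so that $1\le e_j^2\le1.1$. Let $u_{ij}=e_jz_{ij}\sqrt{w_{ij}a_{ij}}$. Define a symmetric matrix $M$, indexed by $V$, by
$$M_{jj}=\sum_iw_{ij}(1-z_{ij}),\qquad M_{jk}=\eta\,e_je_k+\sum_{i\text{ busy}}\frac K{\sigma_i^3}\,u_{ij}u_{ik}\quad(j\ne k).$$
Let $\Phi$ be its largest eigenvalue. We maintain the invariant
$$\sigma_i>0\ \text{ for all busy } i,\qquad\Phi\le3/D. \tag{4}$$
The matrix is nonnegative. So $\Phi$ cannot increase when an index leaves $V$ or a reviewer stops being busy.

Initially $\sigma_i=10^6D+\frac1D\sum_ja_{ij}$, and hence $\sigma_i^3\ge KD\sum_ja_{ij}$. For a nonnegative unit vector $\psi$, Cauchy–Schwarz gives
$$\sum_i\frac K{\sigma_i^3}\Big(\sum_ju_{ij}\psi_j\Big)^2\le\frac{1.1}D\sum_{i,j}w_{ij}\psi_j^2\le\frac{1.1}D .$$
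The diagonal contributes at most $1/D$ to $\psi^\top M\psi$, and the terms with $\eta$ contribute at most $0.55/D$. So initially $\Phi\le2.65/D$.

We run the walk while $|V|\ge12$. Let $\pi>0$ be the unit eigenvector for $\Phi$. For distinct $j,k\in V$, put
$$F_{ijk}=K\sigma_i^{-3}u_{ij}u_{ik}\pi_j\pi_k\quad(i\text{ busy}),\qquad F_{0jk}=\eta\,e_je_k\pi_j\pi_k,$$
and
$$H_{ij}=\sum_{k\ne j}F_{ijk},\qquad G_i=\sum_jH_{ij},\qquad H_j=H_{0j}+\sum_{i\text{ busy}}H_{ij}.$$

Call $(i,j)$ *trimmable* if $i$ is busy, $j\in V$ and $z_{ij}a_{ij}>0$. For such a pair,
$$\frac{\partial\Phi}{\partial z_{ij}}=-\pi_j^2w_{ij}+\frac{2H_{ij}}{z_{ij}}+\frac{3G_i\ell_{ij}}{\sigma_i}.$$
If this derivative is at least $\pi_j^2w_{ij}$, we can lower $\Phi$ by decreasing $z_{ij}$. The next two claims treat the case in which it is at most $2\pi_j^2w_{ij}$ for every trimmable pair, that is,
$$\frac{2H_{ij}}{z_{ij}}+\frac{3G_i\ell_{ij}}{\sigma_i}\le3\pi_j^2w_{ij}\qquad\text{for all trimmable }(i,j). \tag{5}$$

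**Claim 1.** *Under (5), every busy $i$ and every $j\in V$ satisfy*
$$G_i\,(z_{ij}a_{ij}/\sigma_i)^2\le10^{-5}\kappa_jH_{ij}.$$

*Proof.* Fix $i$. Only indices $j\in V$ with $\alpha_j:=z_{ij}a_{ij}>0$ matter. For these, put
$$\rho_j=\pi_j\sqrt{w_{ij}/a_{ij}},\qquad t_j=u_{ij}\pi_j=e_j\rho_j\alpha_j,\qquad R=\sum_jt_j,\qquad W=K\sigma_i^{-3}.$$
Then $H_{ij}=Wt_j(R-t_j)$ and $G_i=W(R^2-\sum_jt_j^2)$. The right side of (5) is $3\rho_j^2a_{ij}$. Keeping one term on the left at a time and using (3), we get
$$W(R-t_j)\le\tfrac32\rho_j,\qquad G_i\le2\sigma_i\rho_j^2/q_j. \tag{6}$$

Take $j$ with the smallest $\rho_j$. Since $i$ is busy and $\alpha_j\le1$, we have $R-t_j\ge\rho_j\sum_{k\ne j}\alpha_k\ge\rho_j$. So $W\le3/2$, and therefore $\sigma_i\ge10^3$.

Now take any $j$. If $t_j\ge R/2$, then $G_i\le W(R-t_j)(R+t_j)\le3H_{ij}$. Hence
$$G_i\alpha_j^2/\sigma_i^2\le3\cdot10^{-6}H_{ij}.$$

If $t_j<R/2$, then $H_{ij}\ge W\rho_j\alpha_jR/2$. The geometric mean of the bound $G_i\le WR^2$ and the second bound in (6) is $G_i\le R\rho_j\sqrt{2W\sigma_i/q_j}$. Hence
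$$\frac{G_i\alpha_j^2}{\sigma_i^2}\le\frac{2H_{ij}}{W\sigma_i^2}\sqrt{\frac{2W\sigma_i}{q_j}}=H_{ij}\sqrt{\frac8{Kq_j}}\le3\cdot10^{-6}q_j^{-1/2}H_{ij}.$$
In both cases the claim follows from (3). ∎

Call $i$ *crowded* if $b_{ij}\ne0$ for more than $24D$ indices $j\in V$. At most $|V|/12$ reviewers are crowded. Let $U\subseteq\mathbb R^V$ be the space of directions $\dot x$ such that
$$\sum_jc_j\dot x_j=0,\qquad\sum_jb_{ij}\dot x_j=0\ \text{ for every crowded } i .$$
Its codimension is at most $|V|/12+1\le|V|/6$. Dots will denote derivatives along the line through $x$ with direction $\dot x$.

**Claim 2.** *Under (5), some nonzero $\dot x\in U$ satisfies $\ddot\Phi\le-\frac1{80}\sum_j\kappa_jH_j\dot x_j^2$.*

*Proof.* Let $B$ be the off-diagonal part of $M$. The diagonal does not depend on $x$, and $\Phi$ is a simple eigenvalue. Writing $\dagger$ for the pseudoinverse, we have
$$\ddot\Phi=\pi^\top\ddot B\pi+2(\dot B\pi)^\top(\Phi I-M)^\dagger(\dot B\pi). \tag{7}$$

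Let $\Lambda$ be the diagonal matrix with entries $\Phi-M_{jj}=H_j/\pi_j^2>0$. Let $P=\Lambda^{-1/2}B\Lambda^{-1/2}$, so that
$$\Phi I-M=\Lambda^{1/2}(I-P)\Lambda^{1/2}.$$
The matrix $P$ is symmetric and nonnegative, and it fixes the positive vector $\Lambda^{1/2}\pi$. Its spectrum therefore lies in $[-1,1]$. Its trace is zero, so at most $2|V|/3$ of its eigenvalues exceed $1/2$.

Put $\varphi=\Lambda^{-1/2}\dot B\pi$, which is linear in $\dot x$. Let $U'\subseteq U$ be the subspace on which $\varphi$ is orthogonal to all eigenvectors of $P$ with eigenvalue above $1/2$. Then $\dim U'\ge|V|/6$.

For $\dot x\in U'$, we can solve $(I-P)\chi=\varphi$ with $\langle\varphi,\chi\rangle\le2\|\varphi\|^2$. Then $(\Phi I-M)\Lambda^{-1/2}\chi=\dot B\pi$. So the last term of (7) equals $2\langle\varphi,\chi\rangle\le4\|\varphi\|^2$.

Put $\nu_i=\dot\sigma_i/\sigma_i$ for busy $i$, and $\nu_0=0$. Since $\sigma_i$ is affine in $x$, the $i$th summand of $B_{jk}$, when nonzero, has first and second logarithmic derivatives
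$$L_{ijk}=-3\nu_i+\frac{g_j'\dot x_j+g_k'\dot x_k}{40}\qquad\text{and}\qquad3\nu_i^2-\frac{\kappa_j\dot x_j^2+\kappa_k\dot x_k^2}{40}.$$
By Cauchy–Schwarz,
$$\|\varphi\|^2=\sum_j\frac1{H_j}\Big(\sum_{i,k}F_{ijk}L_{ijk}\Big)^2\le\sum_{i,j,k}F_{ijk}L_{ijk}^2 .$$
By (3), $L_{ijk}^2\le18\nu_i^2+(\kappa_j\dot x_j^2+\kappa_k\dot x_k^2)/400$. Substituting in (7), we obtain on $U'$
$$
\begin{aligned}
\ddot\Phi&\le\sum_{i,j,k}F_{ijk}\Big(5L_{ijk}^2+3\nu_i^2-\frac{\kappa_j\dot x_j^2+\kappa_k\dot x_k^2}{40}\Big)\\
&\le93\sum_iG_i\nu_i^2-\frac1{40}\sum_j\kappa_jH_j\dot x_j^2 .
\end{aligned}
\tag{8}
$$

The quadratic form $Q(\dot x)=\sum_iG_i\nu_i^2$ is positive semidefinite. By (3) and Claim 1, its $j$th diagonal coefficient is at most $10^{-5}\kappa_jH_j$. Relative to the squared norm $\sum_j\kappa_jH_j\dot x_j^2$, its trace is thus at most $10^{-5}|V|$.

Since $\dim U'\ge|V|/6$, some nonzero $\dot x\in U'$ has
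$$Q(\dot x)\le6\cdot10^{-5}\sum_j\kappa_jH_j\dot x_j^2.$$
As $93\cdot6\cdot10^{-5}<1/80$, the claim follows from (8). ∎

**The steps.** If some trimmable pair has $\partial\Phi/\partial z_{ij}\ge\pi_j^2w_{ij}$, decrease $z_{ij}$. Otherwise move $x$ along a unit vector in $U$ that minimizes $\ddot\Phi$, with its sign chosen so that $\dot\Phi\le0$.

Each step has a fixed length $\tau$, and is shortened if an entry of $z$ reaches 0 or an entry of $x$ reaches $\pm1$. We update $V$ and the sets of busy and crowded reviewers after the step.

**Running time.** Put $Z=nND$. In every state that satisfies (4), the following quantities are at least $Z^{-O(1)}$.

- *The entries of $\pi$.* Off-diagonal entries of $M$ are at least $\eta$, so the eigenvalue equation gives $\pi_j\ge\eta/(3\sqrt N)$. Thus $\pi_j^2w_{ij}$ and $H_j$ are also at least $Z^{-O(1)}$.
- *The spectral gap of $M$.* For a unit vector $\psi\perp\pi$,
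$$\psi^\top(\Phi I-M)\psi=\sum_{j<k}M_{jk}\pi_j\pi_k\Big(\frac{\psi_j}{\pi_j}-\frac{\psi_k}{\pi_k}\Big)^2\ge\eta\sum_{j<k}(\psi_j\pi_k-\psi_k\pi_j)^2=\eta .$$
- *The unused capacity of a busy reviewer.* Two indices $j,k\in V$ have $z_{ij}a_{ij},\,z_{ik}a_{ik}\ge1/N$. Then $u_{ij}u_{ik}\ge1/(2nN^2)$, and $M_{jk}\le\Phi\le3$ gives $\sigma_i^3\ge K/(6nN^2)$.
- *The numbers $q_j$.* They are at least $1/(4N)$.

It follows that, within distance $Z^{-O(1)}$ of the current state, every busy $\sigma_i$ stays positive and the derivatives of $\Phi$ up to order three are at most $Z^{O(1)}$.

By Taylor's theorem and Claim 2, there is $\tau=Z^{-O(1)}$ such that no step increases $\Phi$, and every full step decreases it by at least $Z^{-O(1)}$. Hence (4) is maintained. There are at most $nN+N$ shortened steps, and $\Phi\ge0$, so the walk ends after $Z^{O(1)}$ steps.

All tests have inverse-polynomial margins, including the factor 2 allowed in (5). So the gradient and Hessian of $\Phi$ are needed only to inverse-polynomial accuracy. The room between $2.65/D$ and $3/D$ absorbs the resulting error in the shortened steps. Directions are projected exactly onto the rational subspace $U$, and each step adds polynomially many bits to a common denominator of $x$. Each $z_{ij}$ is either 0 or $1-1/D$ minus a multiple of $\tau$, which gives the stated bit length.

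**Putting it together.** When $|V|\le11$, round each remaining $x_j$ to $\pm1$ without increasing $\sum_jc_jx_j$. Let $\xi$ be the result. This sum was zero throughout the walk, which proves (iv).

When $j$ leaves $V$, we have $M_{jj}\le\Phi\le3/D$, and its entries of $z$ never change again. This proves (i).

The sum $\sum_jb_{ij}x_j$ is zero until $i$ stops being crowded. After that, at most $24D$ of its terms change, each by at most 2. This proves (iii).

Finally, $\sigma_i>0$ at the first moment when $i$ is not busy or the walk has ended. By (3), the load $\sum_jz_{ij}\ell_{ij}$ later rises by at most $2\sum_{j\in V}z_{ij}a_{ij}\le22$. Replacing $\vartheta$ by 1 turns $\ell_{ij}$ into $y_{ij}^{\xi_j}$ and adds at most $1/4$. The preprocessing adds at most 2. This proves (ii). ∎

### 7.4 Proof of Corollary 1

We may assume $C<d<m$. Scale the values to integers and put $v_{\max}=\lambda\max v_{ij}$. Offer each paper the target $T$, and all targets $(1+1/d)^l$ with integer $l\ge0$ that lie in $[T,v_{\max}]$. A target $T'$ costs $v_{\max}-T'$. These menus have polynomial size.

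Under $A^*$, each paper meets a target of at least $v_j(A^*)/(1+1/d)$. Theorem 3(a) therefore returns a selection with $T_j\ge T$ for all $j$ and
$$\sum_jT_j\ge\frac{\sum_jv_j(A^*)}{1+1/d}.$$
It remains to note that $(1-C/d)/(1+1/d)\ge\rho$. ∎

### 7.5 Proof of Theorem 4

#### 7.5.1 Proof of lower bound

Suppose that $A^*\in\mathcal A_\mu$ and some estimator have error at most $\epsilon$ on $\mathcal F_k(\delta)$. Write $v_j^*=v_j(A^*)$, and order the papers so that $v_1^*\ge\dots\ge v_m^*$. Negating all qualities exchanges $k$ and $m-k$, so we may assume $k\le m/2$.

Let $\theta^0$ give quality $2\delta$ to papers $1,\dots,k-1$, quality $\delta$ to paper $k$, and quality 0 to the rest. For $j>k$, obtain $\theta^j$ by raising paper $j$ to $2\delta$. All these vectors lie in $\mathcal F_k(\delta)$.

Let $\mathcal E_j$ be the event that the estimator returns $\{1,\dots,k-1,j\}$. It has probability at least $1/2$ under $\theta^j$. By the Neyman–Pearson lemma, its probability under $\theta^0$ is at least $\Psi(2\delta\sqrt{v_j^*})$, where $\Psi$ is the standard normal upper tail.

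These events are disjoint, and each is an error under $\theta^0$. Hence
$$\sum_{j>k}\Psi\big(2\delta\sqrt{v_j^*}\big)\le\epsilon.$$
The first $k\le m-k$ papers have terms no larger than these. So the sum over all papers is at most $2\epsilon$, and each term is at most $1/4$. In particular, $2\delta\sqrt{v_j^*}\ge2/3$ for every $j$.

For $x\ge2/3$ we have
$$\Psi(x)\ge\frac x{1+x^2}\cdot\frac{e^{-x^2/2}}{\sqrt{2\pi}}\ge e^{-5x^2}.$$
The numbers $e^{-20\delta^2v_j^*}$ are therefore at most $1/4$ each, and sum to at most $2\epsilon$. Taking fourth powers and using $120\ln2>80$ gives
$$\sum_j2^{-120\delta^2v_j^*}\le\epsilon/32. \tag{9}$$

#### 7.5.2 Proof of upper bound

Put $l_0=\lceil\log_2(16m/\epsilon)\rceil$. For a trial value $\delta$, give every paper the menu
$$\Big\{\Big(\frac l{120\delta^2},\ 2^{-l}\Big):\ l=0,\dots,l_0\Big\},$$
and apply Theorem 3(b) with $d=1$.

If $\delta>\delta_k^*(S)$ for some $k$, then (9) holds for some $A^*$. The selection with $l_j=\min\{l_0,\lfloor120\delta^2v_j^*\rfloor\}$ is attainable and costs at most $m2^{-l_0}+\epsilon/16\le\epsilon/8$. The returned selection then costs at most $\epsilon/2$.

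Start with the largest power of two that is at most $1/(3\sqrt{\lambda\max v_{ij}})$. By Section 7.5.1, this is at most $\delta_k^*(S)$ for every $k$. Double $\delta$ until the returned cost is at most $\epsilon$. The final value satisfies $\delta\le2\delta_k^*(S)$ for every $k$. The number of rounds is polynomial, because the search stops once every assignment meets the largest target.

We now have $A\in\mathcal A_{\mu+1}$ and integers $l_j$ with
$$v_j(A)\ge\frac{l_j}{120C\delta^2},\qquad\sum_j2^{-l_j}\le\epsilon.$$
Put $\delta'=31\sqrt C\,\delta$. On $\mathcal F_k(\delta')$, the MLE rule can err only if the estimate of some paper deviates by at least $\delta'/2$ in the unfavorable direction. The probability of this is at most
$$\sum_j\exp\big(-\delta'^2v_j(A)/8\big)\le\sum_je^{-l_j}\le\epsilon .$$
Since $\delta'\le62\sqrt C\,\delta_k^*(S)$, the theorem follows. ∎

## 8 Discussion

The strong inapproximability of fair reviewer assignment depends on treating the loads as exact. One extra paper per reviewer gives constant-factor guarantees for fairness and for accuracy. With $d$ extra papers, the unavoidable loss in fairness is of order $1/d$.

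Three questions remain. The first is the true value of the constants, especially at $d=1$. The second concerns the range of $\lambda$. Our hard instances have $\lambda$ exponential in $d^2$, while no loss is needed when $\lambda$ is at most a small multiple of $d^2$, and we do not know the optimal loss in between. The third is whether the factor in Theorem 4 can be made $1+O(1/d)$, so that the statistical guarantee also becomes sharp as $d$ grows.

## References

- E. Akbas and S. Sra (2026). Tighter bounds on Komlós discrepancy: existence and algorithmic results. arXiv:2609.27172.
- H. Akrami, S. Barman, A. Eden, M. Feldman, A. Fiat, Y. Gal-Tzur, S. Rammohan and A. Sethia (2026). Maximin-share fairness via resource augmentation. arXiv:2502.09377.
- Y. Azar, D. Panigrahi and O. Vardi (2026). Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711.
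- N. Bansal (2026). On the Guo-Fang-Lu algorithm for Komlós discrepancy. arXiv:2609.33215.
- N. Bansal and M. Sviridenko (2006). The Santa Claus problem. *STOC*.
- J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- E. Budish (2011). The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119.
- D. Chakrabarty, J. Chuzhoy and S. Khanna (2009). On allocating goods to maximize fairness. *FOCS*.
- M. Charikar, A. Newman and A. Nikolov (2011). Tight hardness results for minimizing discrepancy. *SODA*.
- N. Garg, T. Kavitha, A. Kumar, K. Mehlhorn and J. Mestre (2010). Assigning papers to referees. *Algorithmica* 58.
- S. Guo, E. X. Fang and J. Lu (2026). Vector balancing in polynomial time. arXiv:2609.23540.
- A. Kobren, B. Saha and A. McCallum (2019). Paper matching with local fairness constraints. *KDD*.
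- W. Li (2026). Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time. arXiv:2612.27203.
- L. Lovász, J. Spencer and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7.
- T. Nguyen, A. Peivandi and R. Vohra (2016). Assignment problems with complementarities. *Journal of Economic Theory* 165.
- E. Petrank (1994). The hardness of approximation: gap location. *Computational Complexity* 4.
- D. B. Shmoys and É. Tardos (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62.
- I. Stelmakh, N. B. Shah and A. Singh (2018). PeerReview4All: fair and accurate reviewer assignment in peer review. arXiv:1806.06237.
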